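# Sound Causal Discovery over Clusters with Latent Confounding: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal discovery over clusters seeks ancestral relationships between groups of variables from independences between those groups. Anand, Ribeiro, Tian, Hripcsak and Bareinboim proposed the algorithm LC-CLOC for this task under latent confounding, and their main theorem states that it is sound. First, we show that this theorem is false as stated: on a graph with six variables, LC-CLOC reverses a causal edge. Then, we amend the algorithm and give a short proof of soundness, with the original assumptions and the original meaning of edge marks. The proof reduces the propagation rules to facts about a partial order.

## 1 Introduction

Constraint-based causal discovery infers features of a causal diagram from conditional independences. With latent confounding, the standard method is FCI [7, 10]. Cluster DAGs (C-DAGs) describe causal relationships between groups of variables [1], and CLOC learns such relationships under causal sufficiency [2]. LC-CLOC [3] drops that assumption. It has fifteen rules that label triplets of clusters with independence arcs and nine rules that orient edges. Theorem 4.4 of [3] asserts that these rules and the whole procedure are sound. We know of no other proof of that statement and no earlier correction.

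Related work shows that groups require care. Parviainen and Kaski [5] found that Meek's first rule can fail for groups, but their example has a cyclic partition, which [3] excludes. Wahl, Ninad and Runge [9] distinguish true from apparent causation between groups, and our argument rests on this distinction. The closest proof technique is that of Claassen and Heskes [4], who derive the rules of FCI from three facts about separation and the transitivity of ancestry. We adapt their approach to clusters, where true ancestry is not transitive.

The difficulty is visible in the diagram $G_1$ with edges

$$w\to y,\quad w\to z,\quad y\to z,\quad y\leftrightarrow t_1,\quad z\leftrightarrow t_1,\quad t_1\to x,\quad z\to t_2,\quad t_2\leftrightarrow x .$$

Its clusters are $T=\{t_1,t_2\}$ and the singletons $W,X,Y,Z$. The clusters $W$ and $X$ are independent, and dependent given $Z$, so LC-CLOC draws an arrowhead at $Z$ on the edge between $X$ and $Z$. Every set separating $X$ from $Y$ contains $Z$, so it then draws $Z\to Y$. The true edge is $y\to z$. The proof of Remark D.1 in [3] presumes that a cluster needed for separation carries a collider-free path between its two neighbours. Here $Z$ is needed only because conditioning on $T$ opens a collider at $t_2$.

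**Summary of Contributions.** The published theorem admits no proof at full strength, so we prove a corrected one.

1. In Section 2, we refute Theorem 4.4 of [3]. The orientation rules and the arc rules for shielded triplets fail separately.
2. In Section 3, we give two lemmas that contain all the graph theory needed for soundness.
3. In Section 4, we replace the twelve rules for shielded triplets, add one guard, and prove soundness for every diagram and admissible partition (Theorem 4.1). We also give a condition under which the published orientation rules need no guard.

No lemma or theorem of [3] is used. Proofs are in Appendix C.

### 1.1 Preliminaries

**Notation.** Lowercase letters denote variables, uppercase letters denote clusters, and boldface letters denote sets of clusters or their unions. We fix an acyclic directed mixed graph (ADMG) $G$ and a partition $\mathbf C$ of its variables. The C-DAG has an edge $X\to Y$, for $X\ne Y$, when $G$ has a directed edge from $X$ to $Y$. As in [3], the partition is *admissible*, meaning that the C-DAG has no directed cycle, and independence tests agree with separation in $G$.

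**Separation.** A walk, which may repeat vertices, is *open* given $\mathbf S$ if each interior occurrence of a vertex is a collider exactly when that vertex lies in $\mathbf S$. We use one standard fact: for disjoint $X,Y,\mathbf S$, the set $\mathbf S$ d-separates (m-separates) $X$ and $Y$ if and only if no walk between them is open given $\mathbf S$ [11, Proposition 6]. Two clusters are *adjacent* if no set of other clusters separates them. The adjacent pairs form the *skeleton*. A separating set of clusters is *minimal* if no proper subset separates.

**Independence Arcs.** A triplet $\langle X,Z,Y\rangle$ in the skeleton is *unshielded* if $X$ and $Y$ are non-adjacent. Let $\mathbf S$ be the minimal separating set chosen for $X,Y$. Following [3, Definition 2.1], the triplet's arc is

- *marginally-connecting* if $Z\in\mathbf S$;
- *conditionally-connecting* if $Z\notin\mathbf S$ and $\mathbf S\cup\{Z\}$ does not separate $X$ and $Y$;
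- *never-connecting* otherwise.

A shielded triplet is classified in the same way after deleting the edges between $X$ and $Y$. Its arc is *always-connecting* if there is still no separating set.

**Soundness.** For distinct clusters, write $X\Rightarrow Y$ if some variable of $X$ is an ancestor in $G$ of some variable of $Y$. The target graph $\mathcal M$ is the skeleton with a tail at $X$ on the edge between $X$ and $Y$ if $X\Rightarrow Y$, and an arrowhead otherwise. These are the edge marks of the αC-MAG [3, Section B.3.5]. An output is *sound* if its skeleton and arcs are correct and all its non-circle marks agree with $\mathcal M$.

**Separation and Connection Marks.** LC-CLOC places these annotations by definitions that refer to $G$, so we treat them as correctly supplied. Our soundness proof uses only one part of their definition: a connection mark on a triplet centred at $Z$ names children of $Z$ in the C-DAG [3, Definition A.7]. The proof also holds if no marks are supplied.

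## 2 LC-CLOC: Counterexamples to Soundness

Appendix A recalls the relevant parts of LC-CLOC.

**Theorem 2.1** (Unsoundness of LC-CLOC). *The partition of $G_1$ is admissible, and a run of LC-CLOC with exact independence tests outputs $Z\to Y$, although $y\to z$ is an edge of $G_1$.*

The failure does not depend on how ancestry between clusters is interpreted, since even the C-DAG has no directed path from $Z$ to $Y$.

The rules for shielded triplets form three families, and each family fails.

**Proposition 2.2.** *No tests of independence between clusters can correctly label all the triplets treated by $\mathcal{AR}_4$–$\mathcal{AR}_7$, or all those treated by $\mathcal{AR}_8$–$\mathcal{AR}_{11}$. The discriminating path rule $\mathcal{AR}_{12}$ draws an incorrect arc on $G_1$.*

The d-separation criterion of [3, Theorem 2.4] also fails (Appendix B.2).

## 3 Ancestry over Clusters: Two Lemmas

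Write $X\prec Y$ if the C-DAG has a nontrivial directed path from $X$ to $Y$. Admissibility says that $\prec$ is a strict partial order. Clearly $X\Rightarrow Y$ implies $X\prec Y$. The converse fails: in $G_1$ we have $Z\prec X$ but $Z\not\Rightarrow X$.

The first lemma is a cluster version of [4, Lemmas 2 and 4]. For single variables, part (a) appears in [8], and results like part (b) appear in [6].

**Lemma 3.1** (Separation and ancestry). *Let $\mathbf S$ separate $X$ and $Y$.*

*(a) If $\mathbf S$ is minimal, every $Z\in\mathbf S$ satisfies $Z\prec X$ or $Z\prec Y$.*

*(b) If $Z\notin\mathbf S\cup\{X,Y\}$ is a singleton and $\mathbf S\cup\{Z\}$ does not separate $X$ and $Y$, then $Z\not\Rightarrow U$ for all $U\in\mathbf S\cup\{X,Y\}$.*

*(c) If the interior clusters of a skeleton path from $X$ to $Y$ are singletons in $\mathbf S$, then $Q\prec U$ for some interior cluster $Q$ and a neighbour $U$ of $Q$ on the path.*

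Part (b) concerns $\Rightarrow$, while parts (a) and (c) concern $\prec$. LC-CLOC combines the two kinds of information without checking that they agree. The following definition supplies a check on the partially oriented skeleton $\mathcal P$.

**Definition 3.2** (Clear pair). A *detour* from $X$ to $Y$ is a walk $X=U_0,\dots,U_m=Y$ in $\mathcal P$ such that

1. its interior avoids $X$ and $Y$ and contains a non-singleton cluster, and
2. for each $i<m$, the edge between $U_i$ and $U_{i+1}$ has no arrowhead at $U_i$.

The ordered pair $(X,Y)$ is *clear* if there is no detour from $X$ to $Y$.

Clearness is decided by graph search and needs no independence tests.

**Lemma 3.3.** *Suppose every arrowhead of $\mathcal P$ agrees with $\mathcal M$. If $(X,Y)$ is clear and $X\prec Y$, then $X\Rightarrow Y$.*

## 4 A Sound Algorithm for Causal Discovery over Clusters

The algorithm maintains $\mathcal P$ and a set $\mathcal N$ of triplets known to be non-colliders with respect to $\prec$. A triplet is identified with its reversal. The first marks come from an extension of the collider rule.

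$\mathscr R_0$: Let $X,Y$ have recorded separating set $\mathbf S$, and let $Z$ satisfy the hypothesis of Lemma 3.1(b). Put an arrowhead at $Z$ on every edge joining $Z$ to a member of $\mathbf S\cup\{X,Y\}$.

An arrowhead at $X$ on the edge between $X$ and $Y$ is *firm* if $(X,Y)$ is clear or a rule other than $\mathscr R_0$ has concluded it.

A walk $\langle U_0,\dots,U_m\rangle$ in $\mathcal P$, with $m\ge1$, is *forcing* if for each $0<i<m$ either $\langle U_{i-1},U_i,U_{i+1}\rangle\in\mathcal N$ or $U_i\to U_{i+1}$. This adapts the "transitive relations" of [4].

In the table, an asterisk stands for any mark, and **the arrowhead of each ${*\!\!\to}$ in a premise must be firm**. Conclusions apply to existing edges and overwrite only circles.

| Rule | Premise | Conclusion |
|---|---|---|
| $\mathscr R_1$ | $X{*\!\!\to}Z$ and $\langle X,Z,Y\rangle\in\mathcal N$ | $Z\to Y$ |
| $\mathscr R_2$ | $X\to Z{*\!\!\to}Y$, or $X{*\!\!\to}Z\to Y$ | $X{*\!\!\to}Y$ |
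| $\mathscr R_3$ | $X{*\!\!\to}Z$, $Y{*\!\!\to}Z$ and $\langle X,W,Y\rangle\in\mathcal N$ | $W{*\!\!\to}Z$ |
| $\mathscr R_4$ | $Y{*\!\!\to}X$ and $\langle X,Z,Y\rangle\in\mathcal N$ | $Z{*\!\!\to}X$ |
| $\mathscr R_5$ | a connection mark on a triplet centred at $Z$ names $W$ | $Z\to W$ |
| $\mathscr R_6$ | $X\to Z\to Y$ | $X\to Y$ |
| $\mathscr R_{7/8}$ | $\langle U,X,U'\rangle\in\mathcal N$, and there are forcing walks from $X$ to $Y$ with second vertices $U$ and $U'$ | $X\to Y$ |
| $\mathscr R_9$ | the interior clusters of a path $\langle X,Q_1,\dots,Q_k,V,Y\rangle$, $k\ge1$, are singletons in $\mathrm{SepSet}(X,Y)$, and both path edges at each $Q_i$ have firm arrowheads at $Q_i$ | add $\langle Q_k,V,Y\rangle$ to $\mathcal N$ |

Apart from firmness, $\mathscr R_1$–$\mathscr R_6$ are the rules of [3], with $\mathcal N$ in place of the non-collider arcs and with unneeded premises removed. Rules $\mathscr R_7$ and $\mathscr R_8$ of [3] are cases of $\mathscr R_{7/8}$ in which $U'=Y$ and the second walk is a single edge. The first walk is their possibly directed path, extended in $\mathscr R_8$ by the edge into $Y$. The extended $\mathscr R_0$ and $\mathscr R_9$ take the place of the twelve rules for shielded triplets.

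**Algorithm 1** (LC-CLOC, amended).

*Input:* an admissible partition and independence tests. *Output:* $\mathcal P$.

1. For each pair of clusters, test sets of other clusters in order of increasing size, and record the first separating set as $\mathrm{SepSet}$. If none exists, join the pair by an edge with two circles.
2. Label the unshielded triplets with their arcs, and add any supplied separation and connection marks. Let $\mathcal N$ be the set of marginally-connecting triplets.
3. Apply $\mathscr R_0$ wherever possible.
4. Apply $\mathscr R_1$–$\mathscr R_9$, in any order, until nothing changes.
5. For each edge with a tail at $X$ and other end $Y$, turn the tail into a circle unless $(X,Y)$ is clear or $\mathscr R_5$ concluded it.

**Theorem 4.1** (Soundness). *Let $G$ be an ADMG with an admissible partition.*

1. *Algorithm 1 is sound.*
2. *Suppose no bidirected edge of $\mathcal M$ joins the ends of a directed path of $\mathcal M$. Then Algorithm 1 remains sound when every pair is declared clear. In particular, LC-CLOC with minimal separating sets and its published orientation rules is sound once $\mathcal{AR}_4$–$\mathcal{AR}_{15}$ are deleted.*

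Part 1 applies to every diagram that yields the same input, so the output marks are invariant over all such diagrams.

Both uses of clearness are needed. The diagram $G_1$ shows this for firmness, and Appendix B.1 shows it for Step 5. The guard has no effect if the skeleton is a forest or all clusters are singletons, since every adjacent pair is then clear.

**Remark 4.2.** *Theorem 4.1 also allows correct arcs on shielded triplets to be supplied. Marginally-connecting triplets may join $\mathcal N$, and conditionally-connecting triplets with a singleton centre may be oriented as colliders by $\mathscr R_0$.*

## 5 Conclusions

The soundness theorem for LC-CLOC is false as published. Its orientation rules mix two notions of ancestry, and some of the arcs it assigns are not identifiable. Keeping the two notions apart gives a sound algorithm and a short proof, with no case analysis over types of arcs.

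The amended algorithm may leave circles where LC-CLOC happens to be right, and it draws no arcs on shielded triplets. We do not claim completeness, and we do not repair the d-separation criterion of [3].

## A Background and Supporting Definitions

The following parts of [3] are needed for the counterexamples.

LC-CLOC finds the skeleton, labels unshielded triplets by $\mathcal{AR}_1$–$\mathcal{AR}_3$ as in Section 1.1, and adds separation and connection marks. It then labels shielded triplets.

- Rules $\mathcal{AR}_4$–$\mathcal{AR}_{11}$ concern a shielded triplet $\langle X,Z,Y\rangle$ and a cluster $W$ adjacent to $Y$ but to neither $X$ nor $Z$. If $\langle Z,Y,W\rangle$ is conditionally-connecting and $\langle X,Y,W\rangle$ is not, then $\mathcal{AR}_4$–$\mathcal{AR}_7$ always assign the triplet an arc. Rules $\mathcal{AR}_8$–$\mathcal{AR}_{11}$ do the same with "marginally" in place of "conditionally".
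- Rules $\mathcal{AR}_{12}$–$\mathcal{AR}_{15}$ label the last triplet of a *discriminating path* $\langle X,Q_1,\dots,Q_k,V,Y\rangle$. Here $k\ge1$ and $X,Y$ are non-adjacent. With $Q_{k+1}=V$, for $1\le i\le k$ the triplet $\langle X,Q_i,Y\rangle$ is marginally-connecting and $\langle X,Q_i,Q_{i+1}\rangle$ is conditionally-connecting. None of these arcs has a separation mark naming a cluster of the path. Rule $\mathcal{AR}_{12}$ draws an always-connecting arc if neither $\{Q_1,\dots,Q_k\}$ nor $\{Q_1,\dots,Q_k,V\}$ separates $X$ and $Y$.

Next, its rule $\mathscr R_0$ orients each conditionally-connecting triplet with a singleton centre as a collider. Finally it applies $\mathscr R_1$–$\mathscr R_8$. Its $\mathscr R_1$ draws $Z\to Y$ when $\langle X,Z,Y\rangle$ is unshielded and marginally-connecting, $X{*\!\!\to}Z$, and the edge between $Z$ and $Y$ has a circle at $Z$.

A path of $G$ is *analogous* to a cluster path if it visits exactly the clusters of that path, in order, never returning to an earlier one. Suppose a cluster path has no never-connecting arc and no analogous d-connecting path, while the two subpaths obtained by dropping an end each have one. Then its first and last arcs receive separation marks naming the opposite ends [3, Definition B.1]. Every kind of separation mark in that definition requires the consecutive clusters of the marked triplet to be joined by edges of $G$.

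## B Extended Discussion

### B.1 Why tails must be checked

Take the edges

$$a\to x\leftarrow b,\qquad x\to z_1,\qquad x\to t_1\to y,\qquad x\to t_2\leftarrow z_2\leftrightarrow y,$$

with $T=\{t_1,t_2\}$, $Z=\{z_1,z_2\}$ and singletons $A,B,X,Y$. The partition is admissible. The minimal separating sets for the pairs $(A,B)$, $(A,Z)$ and $(X,Y)$ are $\emptyset$, $\{X\}$ and $\{T,Z\}$.

Rule $\mathscr R_0$ gives $A{*\!\!\to}X$, which is firm because $X$ is the only neighbour of $A$. Two uses of $\mathscr R_1$ give $X\to Z\to Y$. Here $Z\prec Y$, but $Z\not\Rightarrow Y$. Step 5 finds the detour $\langle Z,T,Y\rangle$ and removes the false tail.

### B.2 d-separation in αC-DAGs

Theorem 2.4 of [3] asserts that separation in an αC-DAG implies separation in every compatible ADMG. Take

$$x\leftrightarrow a_1\leftrightarrow b_1\leftrightarrow a_2\leftrightarrow b_2\leftrightarrow y,$$

with $A=\{a_1,a_2\}$, $B=\{b_1,b_2\}$ and singletons $X,Y$. The only cluster path from $X$ to $Y$ is $\langle X,A,B,Y\rangle$. Both its triplets are conditionally-connecting and have analogous d-connecting paths. The whole path has no analogous path, because the only path from $x$ to $y$ returns from $B$ to $A$.

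Separation marks are therefore placed, and [3, Definition 2.3, case 3(b)] declares $X$ and $Y$ separated by $\{A,B\}$. Yet the displayed path is open given $A\cup B$.

## C Proofs

### C.1 Soundness

Let $\mathbf{An}(X,Y)$ consist of $X$, $Y$ and all clusters $U$ with $U\prec X$ or $U\prec Y$. Its union is closed under taking ancestors in $G$.

Suppose an edge of a walk open given $\mathbf K$ points out of a vertex. Following the walk in that direction traces a directed path until we reach a collider, which is in $\mathbf K$, or an end of the walk. Every interior vertex is a collider or has such an edge. Hence:

$(\ast)$ *If $\mathbf K\subseteq\mathbf{An}(X,Y)$, every walk between $X$ and $Y$ that is open given $\mathbf K$ stays inside $\mathbf{An}(X,Y)$.*

**Proof of Lemma 3.1.**

(a) Let $\mathbf K=\mathbf S\cap\mathbf{An}(X,Y)$. By $(\ast)$, a walk between $X$ and $Y$ that is open given $\mathbf K$ is also open given $\mathbf S$. So $\mathbf K$ separates, and minimality gives $\mathbf K=\mathbf S$.

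(b) Write $Z=\{z\}$ and take a walk from $X$ to $Y$ that is open given $\mathbf S\cup\{Z\}$. It visits $z$, since $\mathbf S$ separates, and it does so only as a collider. Suppose a directed path $\pi$ leads from $z$ to $\mathbf S\cup X\cup Y$, and stop $\pi$ at its first vertex in that set.

If $\pi$ ends in $\mathbf S$, insert a trip along $\pi$ and back at every visit to $z$. If $\pi$ ends in $Y$, follow the walk to its first visit to $z$ and then follow $\pi$. The case of $X$ is symmetric. Each case gives a walk between $X$ and $Y$ that is open given $\mathbf S$, a contradiction.

(c) Suppose there is no such $Q$. For consecutive clusters $A,B$ on the path, put
$$\mathbf K=(\mathbf S\cap\mathbf{An}(A,B))\setminus\{A,B\}.$$
Since $A$ and $B$ are adjacent, some walk between them is open given $\mathbf K$. Take a shortest one, so that its interior avoids $A\cup B$. By $(\ast)$, its interior vertices are colliders exactly when they lie in $\mathbf S$.

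If its edge at $A$ points out of $A$, then $A\Rightarrow U$ for some $U\in\mathbf K\cup\{B\}$. Acyclicity excludes $U\prec A$, so $A\prec B$. Thus the walk has an arrowhead at $A$ whenever $A$ is interior on the path, and likewise at $B$.

The interior clusters are singletons, so these walks concatenate, and each junction is a collider in $\mathbf S$. The result is a walk from $X$ to $Y$ that is open given $\mathbf S$, a contradiction. ∎

**Proof of Lemma 3.3.** Take a directed path $X=U_0\to\dots\to U_m=Y$ in the C-DAG. Each step comes from an edge of $G$, so $U_i$ and $U_{i+1}$ are adjacent and $\mathcal P$ has no arrowhead at $U_i$ on their edge. The path is not a detour, so its interior clusters are singletons. The edges of $G$ therefore concatenate to a directed path from $X$ to $Y$. ∎

**Proof of Theorem 4.1.** The skeleton and the arcs on unshielded triplets are correct by definition, since Step 1 records minimal separating sets. Step 4 terminates because each change removes a circle, makes an arrowhead firm or enlarges $\mathcal N$. We show that the following hold up to the end of Step 4.

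- An arrowhead at $X$ on the edge between $X$ and $Y$ implies $X\not\Rightarrow Y$. If it is firm, it implies $X\not\prec Y$.
- A tail at $X$ on that edge implies $X\prec Y$.
- If $\langle X,Z,Y\rangle\in\mathcal N$, then $Z\prec X$ or $Z\prec Y$.

Lemma 3.1(a) covers Step 2, and Lemma 3.1(b) covers Step 3. Lemma 3.3 covers any arrowhead that is firm because its pair is clear. In Step 4, it suffices to show $X\prec Y$ for a conclusion $X\to Y$, and $Y\not\prec X$ for a conclusion $X{*\!\!\to}Y$.

- $\mathscr R_1$: We have $Z\prec X$ or $Z\prec Y$, and the first is excluded.
- $\mathscr R_2$: If $Y\prec X$, then $Y\prec X\prec Z$ in the first case and $Z\prec Y\prec X$ in the second. Each contradicts the firm arrowhead.
- $\mathscr R_3$: If $Z\prec W$, then $Z\prec X$ or $Z\prec Y$. Both are excluded.
- $\mathscr R_4$: If $X\prec Z$, then $X\prec X$ or $X\prec Y$. Both are excluded.
- $\mathscr R_5$: $W$ is a child of $Z$ in the C-DAG, so $Z\Rightarrow W$.
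- $\mathscr R_6$: This is transitivity.
- $\mathscr R_{7/8}$: On a forcing walk, $U_{i-1}\prec U_i$ implies $U_i\prec U_{i+1}$. Since $X\prec U$ or $X\prec U'$, one of the two walks increases at every step, and $X\prec Y$.
- $\mathscr R_9$: The firm arrowheads exclude every $Q_i$ in Lemma 3.1(c), so $V\prec Q_k$ or $V\prec Y$.

All arrowheads therefore agree with $\mathcal M$. A tail that survives Step 5 agrees with $\mathcal M$ by Lemma 3.3 or by the argument for $\mathscr R_5$. This proves part 1.

For part 2, let $X\prec Y$ be adjacent. Directed edges of the C-DAG are directed edges of $\mathcal M$, so the hypothesis excludes $X\leftrightarrow Y$ in $\mathcal M$. Acyclicity excludes $Y\Rightarrow X$. Hence $X\Rightarrow Y$, and this replaces Lemma 3.3 in the argument above. Once $\mathcal{AR}_4$–$\mathcal{AR}_{15}$ are deleted, every orientation step of LC-CLOC is an instance of our rules with all pairs declared clear. ∎

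**Proof of Remark 4.2.** For a shielded triplet $\langle X,Z,Y\rangle$, apply Lemma 3.1(a) or (b) to $G$ with the edges between $X$ and $Y$ deleted. The conclusion $Z\prec X$ or $Z\prec Y$ persists when the edges are restored. So do $Z\not\Rightarrow X$ and $Z\not\Rightarrow Y$, because a shortest directed path from $Z$ to $X\cup Y$ uses no deleted edge. The three invariants are thus preserved. ∎

### C.2 Counterexamples

Each diagram below has a faithful distribution: replace each bidirected edge by a latent common parent and take a linear Gaussian model with generic parameters [7].

**Proof of Theorem 2.1.** All directed edges of $G_1$ respect the order $W,Y,Z,T,X$, so the partition is admissible. Only four pairs of clusters are not joined by an edge of $G_1$.

- $Z$ and $X$ are adjacent. The path $z\leftrightarrow t_1\to x$ is open if we do not condition on $T$, and $z\to t_2\leftrightarrow x$ is open if we do.
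- $W$ and $T$ are adjacent. The path $w\to z\to t_2$ is open if we do not condition on $Z$, and $w\to z\leftrightarrow t_1$ is open if we do.
- $W$ and $X$ are separated by $\emptyset$, since no edge has an arrowhead at $w$ and $w$ is not an ancestor of $x$. Given $Z$, the path $w\to z\leftrightarrow t_1\to x$ is open.
- The unique minimal separating set for $Y$ and $X$ is $\{T,Z\}$. The path $y\leftrightarrow t_1\to x$ forces $T$ into the set, and then $y\to z\to t_2\leftrightarrow x$ forces $Z$. These suffice, since every path from $x$ to $y$ begins with $x\leftarrow t_1$ or $x\leftrightarrow t_2\leftarrow z$.

So the skeleton lacks only the edges from $X$ to $W$ and to $Y$. The triplet $\langle W,Z,X\rangle$ is conditionally-connecting, and $\langle X,Z,Y\rangle$ is marginally-connecting.

We check that no shielded triplet centred at $Z$ or $T$ receives an arc. Both clusters are adjacent to all others, which excludes $\mathcal{AR}_4$–$\mathcal{AR}_{11}$. On a discriminating path, $Q_k$ is a common neighbour of a non-adjacent pair, so it is $Z$ or $T$. If also $V\in\{Z,T\}$, the required conditionally-connecting triplet centred at $Q_k$ is shielded and must already have an arc. Hence $\mathcal{AR}_{12}$–$\mathcal{AR}_{15}$ cannot draw the first such arc.

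The published $\mathscr R_0$ therefore draws $X{*\!\!\to}Z$ and leaves a circle at $Z$ on its edge to $Y$. The next rule, $\mathscr R_1$, draws $Z\to Y$, and no rule changes a non-circle mark. ∎

**Proof of Proposition 2.2.** Let $W=\{w\}$, $X=\{x_1,x_2\}$, $Y=\{y_1,y_2\}$ and $Z=\{z_1,z_2\}$. Let $H$ have edges
$$w\to y_1\leftarrow x_1,\qquad y_1\to z_1,\qquad x_2\to z_2,$$
and obtain $H'$ by adding $x_2\to y_2\to z_2$. The partition is admissible for both.

In both graphs $X,Y,Z$ are pairwise joined by edges, so every separation between sets of clusters has $W$ alone on one side. The component of $w$ is the same in both graphs. Hence they have the same separations between clusters.

The cluster $W$ is adjacent only to $Y$. The triplet $\langle X,Y,W\rangle$ is conditionally-connecting and $\langle Z,Y,W\rangle$ is marginally-connecting. The rules thus label the following triplets, whose true arcs differ between $H$ and $H'$.

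| Rules | Triplet | Arc in $H$ | Arc in $H'$ |
|---|---|---|---|
| $\mathcal{AR}_4$–$\mathcal{AR}_7$ | $\langle Z,X,Y\rangle$ | never-connecting | marginally-connecting, by $z_2\leftarrow x_2\to y_2$ |
| $\mathcal{AR}_8$–$\mathcal{AR}_{11}$ | $\langle X,Z,Y\rangle$ | never-connecting | conditionally-connecting, by $x_2\to z_2\leftarrow y_2$ |

Indeed, after deleting the edges between the end clusters, no path joins them in $H$, and only the displayed path joins them in $H'$.

Finally, $\langle X,Z,W,Y\rangle$ is a discriminating path for $W$ in the skeleton of $G_1$. The two required arcs were found above, and they carry no separation marks because no edge of $G_1$ joins $X$ and $Z$. Neither $\{Z\}$ nor $\{Z,W\}$ separates $X$ and $Y$, so $\mathcal{AR}_{12}$ labels $\langle Z,W,Y\rangle$ always-connecting.

However, once $y\to z$ is deleted, $\{W\}$ separates $Y$ and $Z$. Every remaining path between them either passes through the non-collider $w$ or has a collider among $t_1,t_2,x$, none of which is an ancestor of $w$. The label is therefore incorrect. ∎
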